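# Critical solutions of nonlinear equations: a gap in the scale of error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Under mild differentiability assumptions, a solution of a finite-dimensional nonlinear equation is known to be noncritical if and only if the local Lipschitzian error bound holds near it. We show that much weaker bounds already have this effect. For a mapping between arbitrary normed spaces whose derivative is Hölder continuous of order $\alpha\in(0,1]$, an error bound of any order greater than $1/(1+\alpha)$ implies the Lipschitzian one. The solution need not be isolated, and the range of the derivative need not be closed. The result is quantitative, with absolute constants, and extends to general moduli of continuity. In Euclidean spaces we obtain more. If the derivative is Lipschitz continuous, we find the exact constant beyond which a square-root error bound forces noncriticality. If the mapping is of class $C^m$, Clarke regularity in the definition of noncriticality can be replaced by an error bound of order $1/m$. None of these orders can be lowered. The orders $1/2$ and $1/m$ play the same role for equations on convex sets, under a transversality condition. Finally, for $C^1$ mappings whose derivative has range of codimension one, criticality is equivalent to stability under perturbations that asymptotically fill a half-space.

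**Keywords** Nonlinear equation · Critical solution · Error bound · Hölder metric subregularity · Nonisolated solution · Stability

**Mathematics Subject Classification** 49J53 · 47J05 · 65H10 · 90C31

## 1 Introduction

The subject of this paper is the equation
$$\Phi(u)=0,\tag{1}$$
where $\Phi:X\to Y$ acts between real normed spaces. We write $S=\Phi^{-1}(0)$ for its solution set, and $d(u)=\operatorname{dist}(u,S)$.

Suppose for now that $X=\mathbb R^p$, $Y=\mathbb R^q$, and that $\Phi$ is differentiable at $\bar u\in S$. The contingent cone $T_S(\bar u)$ always lies in $\ker\Phi'(\bar u)$. Izmailov, Kurennoy and Solodov [8] introduced the following notion, in which Clarke regularity is understood as in [14, Definition 6.4].

**Definition 1** The solution $\bar u$ is *noncritical* if $S$ is Clarke-regular at $\bar u$ and
$$T_S(\bar u)=\ker\Phi'(\bar u).\tag{2}$$
It is *critical* if at least one of these two requirements fails.

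Following [8], we call $\Phi$ strictly differentiable at $\bar u$ with respect to $S$ if
$$\|\Phi(u)-\Phi'(\bar u)(u-\hat u)\|=o(\|u-\hat u\|)\quad\text{as }u\to\bar u,\ \hat u\to\bar u,\ \hat u\in S.\tag{3}$$
We say that an *error bound of order* $\tau\in(0,1]$ holds at $\bar u$ if
$$d(u)=O(\|\Phi(u)\|^\tau)\quad\text{as }u\to\bar u.\tag{4}$$
The bound of order 1 is called Lipschitzian. Our starting point is [8, Theorem 2].

**Theorem 1** *Let $\Phi:\mathbb R^p\to\mathbb R^q$ be continuous near $\bar u\in S$ and satisfy (3). Then the following are equivalent:*

*(a) The solution $\bar u$ is noncritical.*

*(b) The Lipschitzian error bound holds at $\bar u$.*

*(c) All solutions $u(w)$ of $\Phi(u)=w$ in some neighborhood of $\bar u$ satisfy $d(u(w))=O(\|w\|)$ as $w\to0$.*

Theorem 1 says that the Lipschitzian error bound fails at a critical solution, but not by how much. We determine how far (b) and (c) can be weakened while remaining equivalent to (a).

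The main result is Theorem 2 in Sect. 2. If the linearization error at solutions is at most $\omega(t)t$ at distance $t$, for a concave modulus $\omega$, then the bound $\|\Phi(u)\|\ge256\,\omega(d(u))d(u)$ implies the Lipschitzian one. This holds in all normed spaces. In particular, for a mapping with Lipschitz continuous derivative, the best order of an error bound never lies in $(1/2,1)$. There are no other gaps.

Sections 3 and 4 deal with Euclidean spaces. When $\Phi'$ is Lipschitz continuous, Theorem 3 shows that near a critical solution there are perturbations of *every* small size $s$ whose solutions are at distance at least a constant times $\sqrt s$ from $S$. When $\Phi$ is of class $C^m$ and (2) holds, this distance exceeds every multiple of $s^{1/m}$. Theorem 3 also covers convex constraints satisfying a transversality condition. Theorem 4 gives the exact constant in the unconstrained square-root case. Section 4 characterizes criticality through stability when $\Phi$ is of class $C^1$ and $\operatorname{rank}\Phi'(\bar u)=q-1$.

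We now discuss earlier work. Behling and Iusem [4] proved that for $C^1$ mappings the Lipschitzian error bound makes $S$ a smooth manifold. Fischer, Izmailov and Jelitte [6] extended Theorem 1 in the directions of constraints and reduced smoothness. Both papers concern the Lipschitzian bound. Conditions for Hölder error bounds can be found in [9, 10].

Two results are closer to ours. Ahookhosh, Aragón Artacho, Fleming and Vuong [1, Proposition 1] observed the gap between the orders $1/(1+\alpha)$ and $1$ for *isolated* solutions in finite dimensions, by testing the bound along a null vector of the Jacobian. Rebjock and Boumal [12, Remark 2.21] obtained an analogous gap, $(1/2,2/3)$, for the Łojasiewicz gradient exponent at local minimizers of sufficiently smooth functions in finite dimensions. For analytic functionals, related dichotomies follow from the leading term of a reduced functional; see [2, 5].

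In our setting there may be no such leading term. The solution set may be tangent to the whole kernel of $\Phi'(\bar u)$ and still have holes of arbitrarily small size. In infinite dimensions, even the Lyapunov–Schmidt reduction may be unavailable.

Our notation is as follows. The open and closed balls with center $u$ and radius $r$ are $B(u,r)$ and $\bar B(u,r)$. The closure of a set is denoted by $\operatorname{cl}$, and the adjoint of an operator $A$ by $A^*$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing only at 0. Every modulus satisfies $\omega(\lambda t)\ge\lambda\omega(t)$ for $\lambda\in[0,1]$, and the reverse inequality for $\lambda\ge1$. A set $W$ is star-like with respect to 0 if $tW\subset W$ for all $t\in[0,1]$.

## 2 Noncritical solutions and weaker error bounds

In this section $X$ and $Y$ are arbitrary real normed spaces. We assume that for some $\rho>0$ and some modulus $\omega$, the mapping $\Phi$ is Fréchet differentiable at every $\hat u\in S\cap B(\bar u,\rho)$, and
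$$\|\Phi(u)-\Phi'(\hat u)(u-\hat u)\|\le\omega(\|u-\hat u\|)\,\|u-\hat u\|\quad\forall\,u\in B(\bar u,\rho),\ \forall\,\hat u\in S\cap B(\bar u,\rho).\tag{5}$$
This holds if $\omega$ is a modulus of continuity of $\Phi'$ on $B(\bar u,\rho)$. Thus in finite dimensions every $C^1$ mapping satisfies (5) with some $\omega$. Note that (5) requires differentiability only at solutions.

**Theorem 2** *Let $\bar u\in S$, and let (5) hold. Suppose that for some $M\ge256$,*
$$\|\Phi(u)\|\ge M\,\omega(d(u))\,d(u)\quad\forall\,u\in B(\bar u,\rho).\tag{6}$$
*Then*
$$\|\Phi(u)\|\ge\frac{M}{300}\,\omega(\rho)\,d(u)\quad\forall\,u\in B(\bar u,\rho/8).\tag{7}$$

Conversely, the bound $\|\Phi(u)\|\ge M\omega(\rho)d(u)$ on $B(\bar u,\rho)$ implies (6). Hence the constant in (7) is optimal up to the factor 300. We make no attempt to optimize the numbers 256 and 300.

The proof rests on a criterion for a linear operator to be almost open onto its range. Its form is suggested by the real interpolation method and by the proof of the open mapping theorem.

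**Lemma 1** *Let $A:X\to Y$ be a bounded linear operator, and set $g(v)=(\|v\|\,\|Av\|)^{1/2}$. Let $\gamma>0$ and $\theta\in(0,1)$. Suppose that every $v$ with $\|Av\|\le\gamma\|v\|$ can be written as $v=v^1+v^2$, with*
$$g(v^1)+g(v^2)\le\theta g(v).$$
*Then $Av\in\operatorname{cl}A(\bar B(0,\|Av\|/\gamma))$ for every $v\in X$.*

*Proof* Fix $\zeta\in Y^*$, and let $N$ be the least nonnegative constant such that $|\langle\zeta,Av\rangle|\le Ng(v)$ for all $v$. It is finite, because $|\langle\zeta,Av\rangle|$ is bounded both by $\|A^*\zeta\|\|v\|$ and by $\|\zeta\|\|Av\|$, and hence by their geometric mean.

If $\|Av\|\le\gamma\|v\|$, the assumed splitting gives $|\langle\zeta,Av\rangle|\le\theta Ng(v)$. Otherwise $\|v\|\le g(v)/\sqrt\gamma$, and so $|\langle\zeta,Av\rangle|\le\|A^*\zeta\|g(v)/\sqrt\gamma$. Thus $N\le\max\{\theta N,\|A^*\zeta\|/\sqrt\gamma\}$. Since $\theta<1$, it follows that
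$$|\langle\zeta,Av\rangle|\le\|A^*\zeta\|\,\big(\|v\|\,\|Av\|/\gamma\big)^{1/2}\quad\forall\,v\in X,\ \forall\,\zeta\in Y^*.\tag{8}$$

Now fix $w\in\operatorname{im}A$, and define the finite number
$$n=\inf\{t\ge0\mid w\in\operatorname{cl}A(\bar B(0,t))\}.$$
Choose $v^k$ with $Av^k\to w$ and $\|v^k\|\le n+1/k$. Passing to the limit in (8), we obtain
$$\langle\zeta,w\rangle\le t_0\|A^*\zeta\|\quad\forall\,\zeta\in Y^*,\qquad\text{where }t_0=(n\|w\|/\gamma)^{1/2}.$$
The right-hand side is the support function of the closed convex set $\operatorname{cl}A(\bar B(0,t_0))$. By the separation theorem, $w$ belongs to this set. Therefore $n\le t_0$, which means that $n\le\|w\|/\gamma$. Consequently $t_0\le\|w\|/\gamma$, and the assertion follows. □

*Proof (of Theorem 2)* Replacing $\omega$ by $(M/256)\omega$ preserves (5), so we may assume that $M=256$. Set $\gamma=9\omega(\rho/4)$. In the first two steps, $\hat u\in S\cap B(\bar u,\rho/2)$ is arbitrary and $A=\Phi'(\hat u)$.

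*Step 1.* We claim that
$$d(\hat u+v)<r/5\quad\text{whenever}\quad0<r\le\rho/4,\quad\|v\|\le r,\quad\|Av\|\le9\omega(r)r.\tag{9}$$
Indeed, $\hat u+v\in B(\bar u,\rho)$, and (5) gives $\|\Phi(\hat u+v)\|\le10\omega(r)r$. Write $d(\hat u+v)=\lambda r$. Then $\lambda\in[0,1]$, because $\hat u\in S$. By (6) and concavity,
$$256\lambda^2\omega(r)r\le256\,\omega(\lambda r)\lambda r\le10\,\omega(r)r.$$
Hence $\lambda^2\le10/256<1/25$, which proves (9).

*Step 2.* We verify the assumption of Lemma 1. If $Av=0$, take $v^1=v$ and $v^2=0$. By homogeneity, it remains to consider $\|v\|=1$ with $0<\|Av\|\le\gamma$.

By continuity of $\omega$, there is $r\in(0,\rho/4]$ with $9\omega(r)=\|Av\|$. Applying (9) to $rv$, we find $v^1$ such that $\hat u+rv^1\in S$ and $\|v-v^1\|<1/5$. In particular, $\|v^1\|\le6/5$ and $\hat u+rv^1\in B(\bar u,\rho)$. Since this point is a solution, (5) yields
$$\|Av^1\|\le\tfrac65\,\omega\big(\tfrac65r\big)\le\tfrac{36}{25}\,\omega(r)=\tfrac4{25}\|Av\|.$$
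The vector $v^2=v-v^1$ satisfies $\|v^2\|\le1/5$ and $\|Av^2\|\le\frac{29}{25}\|Av\|$. Therefore
$$g(v^1)+g(v^2)\le\Big(\sqrt{\tfrac{24}{125}}+\sqrt{\tfrac{29}{125}}\Big)g(v).$$
Each square root is less than $1/2$, so Lemma 1 applies to $A$.

*Step 3.* Let $u\in B(\bar u,\rho/8)$ with $d(u)>0$. Choose $\hat u\in S$ such that $r=\|u-\hat u\|<\frac54d(u)$. Then $r<5\rho/32$ and $\hat u\in B(\bar u,\rho/2)$. Set $A=\Phi'(\hat u)$ and $v=u-\hat u$.

Suppose that $\|Av\|\le\gamma r/2$. By Lemma 1, there are vectors $z$ with $\|z\|\le r/2$ for which $\|A(v-z)\|$ is arbitrarily small. Since $\|v-z\|\le3r/2<\rho/4$, we can apply (9) to $v-z$, with $3r/2$ in place of $r$. This gives
$$d(u)\le\|z\|+d(\hat u+v-z)<\frac r2+\frac{3r}{10}=\frac45r<d(u),$$
a contradiction. Hence $\|Av\|>\gamma r/2$. Using (5) once more,
$$\|\Phi(u)\|\ge\big(\tfrac92\omega(\rho/4)-\omega(r)\big)r\ge\tfrac72\,\omega(\rho/4)\,d(u)\ge\tfrac78\,\omega(\rho)\,d(u).$$
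As $7/8>256/300$, this proves (7). □

**Corollary 1** *Let $\bar u\in S$, and let (5) hold. Then the following are equivalent:*

*(a) The Lipschitzian error bound holds at $\bar u$.*

*(b) It holds that $\omega(d(u))d(u)=o(\|\Phi(u)\|)$ as $u\to\bar u$.*

*If $\omega(t)=Lt^\alpha$ with $L>0$ and $\alpha\in(0,1]$, these properties are also equivalent to:*

*(c) An error bound of some order $\tau>1/(1+\alpha)$ holds at $\bar u$.*

*If $X=\mathbb R^p$, $Y=\mathbb R^q$, and $\Phi$ is continuous near $\bar u$, then they are equivalent to noncriticality of $\bar u$.*

*Proof* Property (a) implies (b) because $\omega(d(u))\to0$, and it implies (c) with $\tau=1$. Property (c) gives $d(u)^{1+\alpha}=O\big(\|\Phi(u)\|\,d(u)^{1+\alpha-1/\tau}\big)$, and hence (b). Property (b) gives (6) on a smaller ball, and hence (a).

For the last assertion it suffices, by Theorem 1, to check (3). Let $\hat u\in S$ with $r=\|\hat u-\bar u\|\in(0,\rho/2)$, and let $\|v\|=r$. By (5),
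$$\begin{aligned}\|(\Phi'(\hat u)-\Phi'(\bar u))v\|&\le\|\Phi(\hat u+v)-\Phi'(\hat u)v\|+\|\Phi(\hat u+v)-\Phi'(\bar u)(\hat u+v-\bar u)\|+\|\Phi'(\bar u)(\hat u-\bar u)\|\\&\le6\omega(r)r.\end{aligned}$$
Thus $\Phi'(\hat u)\to\Phi'(\bar u)$ as $\hat u\to\bar u$ in $S$. Together with (5), this gives (3). □

The restriction to finite dimensions in the last assertion is needed. The linear mapping $(u_k)\mapsto(u_k/k)$ on $\ell^2$ has $S=\{0\}$ and meets both requirements of Definition 1, but admits no Lipschitzian error bound.

The next two examples show that the gap cannot be widened, and that it is the only one.

*Example 1* For any modulus $\omega$, define $\Phi:\mathbb R\to\mathbb R$ by $\Phi(u)=\omega(|u|)u$. Then $S=\{0\}$, condition (5) holds, and (6) holds with $M=1$. Since $\Phi'(0)=0$, the solution is critical. Thus "$o$" cannot be replaced by "$O$" in Corollary 1(b). The choice $\omega(t)=t^\alpha$ shows that $\tau=1/(1+\alpha)$ cannot be allowed in (c). □

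*Example 2* Call the supremum of all $\tau\in(0,1]$ satisfying (4) the *exact order* at $\bar u$, and set it to 0 if there is no such $\tau$. By Corollary 1, if $\Phi'$ is Lipschitz continuous near $\bar u$, the exact order belongs to $[0,1/2]\cup\{1\}$.

The values $1$, $1/2$ and $0$ are attained by $u$, $u^2$ and $\exp(-1/u^2)$. For the remaining values, let $\kappa>0$, let $a:\mathbb R\to[0,\infty)$ be continuous and vanish exactly at 0, and define
$$\Phi(u)=\big(u_2(u_2-a(u_1)),\ a(u_1)^\kappa u_2^2\big).$$
Then $S=\{u\in\mathbb R^2\mid u_2=0\}$ and $d(u)=|u_2|$. If $a(u_1)\le|u_2|/2$, the first component is at least $u_2^2/2$ in absolute value. Otherwise, the second is at least $2^{-\kappa}|u_2|^{2+\kappa}$. On the curve $u_2=a(u_1)$ we have $\|\Phi(u)\|=d(u)^{2+\kappa}$. Hence the exact order at 0 is $1/(2+\kappa)$.

With $a(t)=\exp(-1/t^2)$, the mapping is of class $C^\infty$ for every $\kappa>0$. With $a(t)=t^{2k}$ and $\kappa=j/k$, for positive integers $j$ and $k$, it is polynomial. So the exact orders of $C^\infty$ mappings fill $[0,1/2]\cup\{1\}$, and polynomial mappings attain all positive rational values in this set. □

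*Remark 1* Levenberg–Marquardt methods have been analyzed under an error bound of order $\tau$ and Hölder continuity of $\Phi'$ of order $\alpha$. Some of this analysis requires $\tau>1/(1+\alpha)$; see, e.g., [1, Proposition 4]. By Corollary 1, one can then always take $\tau=1$, whether or not the solution is isolated. For $\alpha=1$ and $\tau>1/2$, the error bound assumed in the quadratic convergence theorem of [15] is therefore satisfied. □

## 3 Further error bound issues

From now on, $X=\mathbb R^p$ and $Y=\mathbb R^q$ carry Euclidean norms, and $\Phi$ is continuously differentiable near $\bar u\in S$. We set $A=\Phi'(\bar u)$ and $K=\ker A$. The orthogonal projector onto $(\operatorname{im}A)^\perp$ is denoted by $\Pi$.

We also allow a constraint $u\in P$, where $P$ is a closed convex set containing $\bar u$ and satisfying the transversality condition
$$(\bar u+K)\cap\operatorname{int}P\ne\emptyset.\tag{10}$$
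The constrained Lipschitzian error bound is
$$\operatorname{dist}(u,S\cap P)=O(\|\Phi(u)\|)\quad\text{as }u\to\bar u,\ u\in P.\tag{11}$$
For $P=\mathbb R^p$, condition (10) is automatic, and the failure of (11) means that $\bar u$ is critical.

**Theorem 3** *Let (10) hold, and suppose that (11) fails. Then for all small $s>0$ there are points $u(s)\in P$ such that*
$$\|\Phi(u(s))\|=s,\qquad\Phi(u(s))\in(\operatorname{im}A)^\perp,\qquad u(s)\to\bar u\ \text{ as }s\to0+,$$
*and the following assertions are valid:*

*(a) If $\Phi'$ is Lipschitz continuous near $\bar u$, then $\liminf_{s\to0+}d(u(s))/s^{1/2}>0$.*

*(b) Let $\Phi$ be of class $C^m$ near $\bar u$, with $m\ge2$. If no nonzero homogeneous polynomial on $K$ of degree at most $m$ vanishes identically on $T_S(\bar u)$, then $d(u(s))/s^{1/m}\to\infty$ as $s\to0+$.*

This weakens Theorem 1(c) in three ways at once. When $\Phi'$ is Lipschitz continuous, noncriticality follows from the estimate $d(u(w))=o(\|w\|^{1/2})$. It is enough to know this estimate for $w$ orthogonal to $\operatorname{im}A$, and only for $\|w\|$ in some sequence of positive numbers tending to zero.

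We use the classical Lyapunov–Schmidt reduction. Let $\Pi_K$ be the orthogonal projector onto $K$. The mapping
$$u\mapsto\big(\Pi_K(u-\bar u),\ (I-\Pi)\Phi(u)\big)\in K\times\operatorname{im}A$$
has an invertible derivative at $\bar u$. Let $U$ be its local inverse. For small $y\in K$, define
$$\chi(y)=U(y,0),\qquad\psi(y)=\Phi(\chi(y))\in(\operatorname{im}A)^\perp,$$
and set $Z=\psi^{-1}(0)$ and $\Omega=\chi^{-1}(P)$. The mappings $\chi$ and $\psi$ are of class $C^m$, or have Lipschitz continuous derivatives, whenever $\Phi$ does. Moreover, $\chi(0)=\bar u$ and $\chi'(0)y=y$, so that $\psi(0)=0$ and $\psi'(0)=0$.

Each solution $u$ near $\bar u$ equals $\chi(y)$ with $y=\Pi_K(u-\bar u)\in Z$. Since $\Pi_K$ is nonexpansive and $T_S(\bar u)\subset K$, it follows that
$$d(\chi(y))\ge\operatorname{dist}(y,Z)\ \text{ for small }y,\qquad T_S(\bar u)\subset T_Z(0).\tag{12}$$

**Lemma 2** *Let (10) hold, and suppose that (11) fails.*

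*(a) Every neighborhood of 0 in $K$ contains a point $y\in\Omega$ with $\psi(y)\ne0$.*

*(b) There are $v\in K$ with $\|v\|=1/2$ and $c\in(0,1/2)$ such that the following holds for all small $y\in\Omega\setminus\{0\}$. If $r=\|y\|$, $z\in K$, $\|z-rv\|\le cr$, and $\lambda\in[0,1]$, then $(1-\lambda)y+\lambda z\in\Omega$.*

*Proof* (a) Consider $F=(I-\Pi)\Phi$ as a mapping into $\operatorname{im}A$. By (10), the set $F'(\bar u)(P-\bar u)$ is a neighborhood of 0 in $\operatorname{im}A$. Under this condition, Robinson's stability theorem [13, Theorem 1] states that
$$\operatorname{dist}(u,F^{-1}(0)\cap P)=O(\|F(u)\|)\quad\text{as }u\to\bar u,\ u\in P.$$
Near $\bar u$, the set $F^{-1}(0)\cap P$ coincides with $\chi(\Omega)$. If $\psi$ vanished on $\Omega$ near 0, this set would coincide with $S\cap P$ near $\bar u$, and (11) would follow.

(b) By (a), $K\ne\{0\}$. Hence (10) and convexity of $P$ provide $v\in K$ with $\|v\|=1/2$, and $c\in(0,1/2)$, such that
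$$\bar u+rv+\bar B(0,2cr)\subset P\quad\text{for all small }r>0,$$
where the ball is taken in $\mathbb R^p$. Let $y$, $z$ and $\lambda$ be as in the statement. Then $\|z\|<r$. Since $\chi'$ is continuous at 0,
$$\chi((1-\lambda)y+\lambda z)=\chi(y)+\lambda(z-y+e^1),\qquad\chi(y)=\bar u+y+e^2,$$
where $\|e^1\|+\|e^2\|=o(r)$ uniformly in $z$ and $\lambda$. Therefore
$$\chi((1-\lambda)y+\lambda z)=(1-\lambda)\chi(y)+\lambda(\bar u+z+e^1+e^2).$$
For small $r$, this is a convex combination of two points of $P$. □

*Proof (of Theorem 3)* All balls in this proof are taken in $K$. Fix a small closed ball $D$ centered at 0. By Lemma 2(a), for small $s>0$ the compact set
$$\{y\in\Omega\cap D\mid\|\psi(y)\|\ge s\}$$
is nonempty. Let $y=y(s)$ be an element of least norm in this set, and put $r=r(s)=\|y\|>0$. Lemma 2(a) also shows that $r(s)\to0$ as $s\to0+$. By minimality, $\|\psi\|<s$ on $\Omega\cap B(0,r)$.

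Take any $t\in(0,r]$, and apply Lemma 2(b) with $\lambda=t/r$. The points $(1-\lambda)y+\lambda z$ fill a closed ball of radius $ct$. This ball lies in $\Omega\cap B(0,r)$, and also in $\bar B(y,2t)$. Thus:

$(\ast)$ For every $t\in(0,r]$, the ball $\bar B(y,2t)$ contains a ball of radius $ct$ on which $\|\psi\|\le s$.

Letting $t\to0$, we see that $\|\psi(y)\|=s$. Hence $u(s)=\chi(y(s))$ has the three properties displayed in the theorem.

We treat (a) and (b) together. In case (a), set $m=2$, and let $J_x$ be the Taylor polynomial of $\psi$ at $x$ of degree 1. In case (b), let $J_x$ be the Taylor polynomial of degree $m$. In both cases,
$$\|\psi(x')-J_x(x')\|\le\ell(r)\|x'-x\|^m\quad\forall\,x,x'\in\bar B(0,3r),\tag{13}$$
with some $\ell(r)>0$. In case (a) we can take $\ell$ constant. In case (b) we can take $\ell(r)\to0$ as $r\to0$.

We claim that $J_0=0$. In case (a), this is because $\psi(0)=0$ and $\psi'(0)=0$. In case (b), suppose that $J_0\ne0$, and let $H$ be its nonzero homogeneous part of lowest degree $j\le m$. Then $\psi(x)=H(x)+o(\|x\|^j)$, so $H$ vanishes on $T_Z(0)$. By (12), it vanishes on $T_S(\bar u)$. A nonzero component of $H$ then contradicts the assumption in (b).

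From (13) with $x=0$ and $x'=y$, we now get $s\le\ell(r)r^m$. Hence
$$t=(s/\ell(r))^{1/m}\le r.$$
Consider the polynomial mapping $Q(z)=J_y(y+tz)/s$, whose degree is at most $m$. It satisfies $\|Q(0)\|=1$, and by (13),
$$\|\psi(y+tz)/s-Q(z)\|\le\|z\|^m\quad\forall\,z\in\bar B(0,2).$$
By $(\ast)$, $\|Q\|\le1+2^m$ on some ball $\bar B(z^0,c)\subset\bar B(0,2)$.

We use an inequality of Markov type. All norms on the space of polynomial mappings of degree at most $m$ are equivalent, and this space is invariant under translations. Hence $\|Q'\|\le C$ on $\bar B(z^0,4)\supset\bar B(0,2)$, with $C$ independent of $z^0$ and $s$. For $\|z\|\le\kappa:=1/(2C+2)$, it follows that
$$\|\psi(y+tz)\|/s\ge1-C\|z\|-\|z\|^m\ge1/2.$$
So $\psi$ has no zeros in $\bar B(y,\kappa t)$, and (12) gives
$$d(u(s))\ge\kappa\,\big(s/\ell(r(s))\big)^{1/m}.$$
This proves both (a) and (b). □

**Corollary 2** *Let (10) hold.*

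*(a) If $\Phi'$ is Lipschitz continuous near $\bar u$, then (11) holds if and only if $\operatorname{dist}(u,S\cap P)=o(\|\Phi(u)\|^{1/2})$ as $u\to\bar u$ in $P$.*

*(b) If $\Phi$ is of class $C^m$ near $\bar u$, with $m\ge2$, then (11) holds if and only if*
$$T_{S\cap P}(\bar u)=K\cap T_P(\bar u)\tag{14}$$
*and $\operatorname{dist}(u,S\cap P)=O(\|\Phi(u)\|^{1/m})$ as $u\to\bar u$ in $P$.*

*In particular, a solution of an unconstrained $C^m$ equation is noncritical if and only if (2) holds together with an error bound of order $1/m$. For a $C^\infty$ equation, an error bound of any positive order can be used here.*

*Proof* The bound (11) implies both weaker bounds. It also implies (14). Indeed, the inclusion "$\subset$" always holds. If $v\in K\cap T_P(\bar u)$, take $t_k\to0+$ and $v^k\to v$ with $\bar u+t_kv^k\in P$. Then $\|\Phi(\bar u+t_kv^k)\|=o(t_k)$, and (11) gives $v\in T_{S\cap P}(\bar u)$.

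The converse implications follow from Theorem 3, since $d(u)\le\operatorname{dist}(u,S\cap P)$. For (b), note that by (10) and (14) the cone $T_S(\bar u)$ contains a nonempty relatively open subset of $K$. No nonzero polynomial on $K$ vanishes on such a set. The last assertions follow by taking $P=\mathbb R^p$ and using Theorem 1. □

Thus for $C^\infty$ mappings satisfying (2) there are only two possibilities: the Lipschitzian error bound holds, or no Hölder error bound holds at all. We next show that the order $1/m$ cannot be lowered and that (10) cannot be omitted.

*Example 3* Let $a>2m$, and define $\Phi(u)=|u|^a\sin(\pi/u)$ for $u\ne0$, with $\Phi(0)=0$. The derivative of order $j\le m$ is $O(|u|^{a-2j})$, so $\Phi$ is of class $C^m$. The set $S$ consists of 0 and the points $1/n$, where $n$ is a nonzero integer. Hence (2) holds at $\bar u=0$.

For small $u\ne0$, let $n$ be an integer nearest to $1/u$. Since $|n|\ge1/(2|u|)$, we have
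$$1\ge|\sin(\pi/u)|\ge2|1/u-n|\ge d(u)/u^2.$$
Therefore $d(u)\le u^2$ and $|\Phi(u)|\ge|u|^{a-2}d(u)\ge d(u)^{a/2}$. So an error bound of order $2/a$ holds, and this order can be arbitrarily close to $1/m$. At $u=1/(n+1/2)$, however, $|\Phi(u)|=|u|^a$ while $d(u)/u^2\to1/2$. Hence the solution 0 is critical.

The degree in Theorem 3(b) is sharp as well. Let $\Phi:\mathbb R^2\to\mathbb R$ be a product of $m\ge2$ pairwise nonproportional linear forms of norm 1. Then 0 is critical and $|\Phi(u)|\ge d(u)^m$. The cone $T_S(0)$ consists of $m$ lines, and no nonzero homogeneous polynomial of degree less than $m$ vanishes on it. □

*Example 4* Let $P=\mathbb R\times\mathbb R_+^2$, $\bar u=0$, and $\Phi(u)=(u_2+u_3-u_1^2,\ u_1u_2)$. Here (10) fails, and $S\cap P=\{(t,0,t^2)\mid t\in\mathbb R\}$. For $u\in P$,
$$\operatorname{dist}(u,S\cap P)\le2u_2+|\Phi_1(u)|.$$
If $u_2\ge2u_1^2$, then $u_2\le2|\Phi_1(u)|$. Otherwise $u_2^{3/2}\le\sqrt2\,|\Phi_2(u)|$. Thus a constrained error bound of order $2/3$ holds. At $(t,t^2,0)$ the residual is $|t|^3$, while the distance to $S\cap P$ is at least $t^2$. Hence (11) fails. □

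We return to the unconstrained case and determine the exact constant at the order $1/2$.

**Theorem 4** *Let $\Phi'$ be Lipschitz continuous near $\bar u\in S$. Let $L$ be a Lipschitz constant of $\Pi\Phi'(\cdot)$ near $\bar u$; for example, a Lipschitz constant of $\Phi'$. If $\bar u$ is critical, then*
$$\liminf_{u\to\bar u,\ u\notin S}\frac{\|\Phi(u)\|}{d(u)^2}\le L.$$
*Consequently, if $\|\Phi(u)\|\ge\mu\,d(u)^2$ near $\bar u$ with some $\mu>L$, then $\bar u$ is noncritical.*

The value $\mu=L$ is not sufficient. For $\Phi(u)=u_1u_2$ we have $L=1$ and $|\Phi(u)|\ge\min\{u_1^2,u_2^2\}=d(u)^2$, and the solution 0 is critical.

One more auxiliary fact is needed for the proof.

**Lemma 3** *Let $f:K\to\mathbb R$ have a 1-Lipschitz gradient, with $f(0)=0$ and $f'(0)=0$. Suppose that $f(e)=\sigma>0$ and $f'(e)=2\sigma e$ for some unit vector $e$. Then $\|z-e\|^2\ge\sigma$ for every zero $z$ of $f$.*

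*Proof* The function $h=f+\|\cdot\|^2/2$ is convex and has a 2-Lipschitz gradient. By [11, Theorem 2.1.5], such a function satisfies
$$h(z)\ge h(x)+\langle h'(x),z-x\rangle+\tfrac14\|h'(z)-h'(x)\|^2\quad\forall\,x,z\in K.$$
Put $a=\sigma+1/2$, so that $h(e)=a$ and $h'(e)=2ae$. Write $\xi=h'(z)$. Taking $x=0$ and $x=e$, we obtain
$$h(z)\ge\tfrac14\|\xi\|^2,\qquad h(z)\ge-a+2a\langle e,z\rangle+\tfrac14\|\xi-2ae\|^2.$$
Add these inequalities with weights $1-\lambda$ and $\lambda$, where $\lambda=1/(2a)\in(0,1)$. Since
$$(1-\lambda)\|\xi\|^2+\lambda\|\xi-2ae\|^2\ge4a^2\lambda(1-\lambda)=2\sigma,$$
the result is $h(z)\ge\langle e,z\rangle-1/2+\sigma/2$. Equivalently, $2f(z)+\|z-e\|^2\ge\sigma$. □

*Proof (of Theorem 4)* Fix $L'>L$. We have $\psi'(y)=\Pi\Phi'(\chi(y))\chi'(y)$, where $\chi'$ is Lipschitz continuous, $\|\chi'(0)\|\le1$, and $\Pi\Phi'(\bar u)=0$. Hence $\psi'$ is $L'$-Lipschitz on a small ball around 0. Set $\varphi=\psi/L'$. By (12), and since $L'>L$ is arbitrary, it suffices to prove that
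$$\liminf_{y\to0,\ y\notin Z}\frac{\|\varphi(y)\|}{\operatorname{dist}(y,Z)^2}\le1.\tag{15}$$
By Lemma 2(a) with $P=\mathbb R^p$, the mapping $\varphi$ does not vanish identically near 0. Define
$$\sigma=\limsup_{y\to0}\frac{\|\varphi(y)\|}{\|y\|^2}\in[0,1/2].$$

Suppose first that $\sigma>0$. Choose $y^k\to0$ such that, with $r_k=\|y^k\|$,
$$y^k/r_k\to e,\qquad\varphi(y^k)/r_k^2\to\sigma\zeta,\qquad\|e\|=\|\zeta\|=1.$$
The functions $f_k(z)=\langle\zeta,\varphi(r_kz)\rangle/r_k^2$ vanish at 0 together with their gradients. These gradients are 1-Lipschitz on balls whose radii tend to infinity. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with the gradients, to a function $f$ on $K$ with 1-Lipschitz gradient.

By the definition of $\sigma$, we have $f(z)\le\sigma\|z\|^2$ for all $z$, with equality at $e$. Hence $f'(e)=2\sigma e$, and Lemma 3 applies to $f$. Let $\hat y^k$ be a point of $Z$ nearest to $y^k$. Then $\|\hat y^k\|\le2r_k$, so along a further subsequence $\hat y^k/r_k$ tends to a zero $z$ of $f$. Thus
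$$\operatorname{dist}(y^k,Z)^2/r_k^2\to\|z-e\|^2\ge\sigma,$$
which gives (15).

Suppose now that $\sigma=0$. Choose $\delta>0$ such that on $\bar B(0,\delta)$ the derivative $\varphi'$ is 1-Lipschitz and $\|\varphi(x)\|\le\|x\|^2/100$. Take any $y^0\notin Z$ with $\|y^0\|\le\delta/4$. As is customary in variational principles, we use a penalty: let $y$ maximize
$$\|\varphi(x)\|-\|x-y^0\|^2/25\quad\text{over }x\in\bar B(0,\delta).$$
Put $s=\|\varphi(y)\|$. The maximal value is positive, and so
$$\|y-y^0\|^2<25s\le\|y\|^2/4.$$
It follows that $\|y\|<2\|y^0\|\le\delta/2$ and $\bar B(y,\sqrt s)\subset\bar B(0,\delta)$.

The function $f=\langle\varphi(y)/s,\varphi(\cdot)\rangle$ is bounded above by $\|\varphi(\cdot)\|$, with equality at $y$. Hence $y$ also maximizes $f-\|\cdot-y^0\|^2/25$, and
$$\|f'(y)\|=\tfrac2{25}\|y-y^0\|\le\tfrac25\sqrt s.$$
Therefore $f\ge s-\frac25s-\frac12s>0$ on $\bar B(y,\sqrt s)$, so that $\operatorname{dist}(y,Z)^2\ge s$. Since $y^0$ can be taken arbitrarily small, (15) follows. □

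## 4 Back to stability of critical solutions

By [8, Theorem 5], a solution of a sufficiently smooth equation survives a star-like set of perturbations with nonempty interior, provided that $\Phi$ is 2-regular in some direction from $K$. If $\operatorname{rank}A=q-1$, this set is asymptotically dense in a half-space [8, Remark 2]. See [3, 7] for constrained and less smooth settings.

We close by showing that for this rank, criticality alone is necessary and sufficient. No second derivatives are involved, and accordingly no rate of convergence is claimed.

**Proposition 1** *Let $\Phi$ be continuously differentiable near $\bar u\in S$, and let $\operatorname{rank}A=q-1$. Then $\bar u$ is critical if and only if there are a unit vector $\zeta\in(\operatorname{im}A)^\perp$ and a set $W\subset\mathbb R^q$, star-like with respect to 0, with the following properties:*

*(a) For every $\varepsilon>0$, the set $W$ contains all sufficiently small $w$ satisfying $\langle\zeta,w\rangle\ge\varepsilon\|w\|$.*

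*(b) It holds that $\operatorname{dist}(\bar u,\Phi^{-1}(w))\to0$ as $w\to0$ in $W$.*

*Proof* Let $\bar u$ be critical. By Lemma 2(a), there is a sequence $y^k\to0$ with $\psi(y^k)\ne0$. Passing to a subsequence, we can choose the unit vector $\zeta\in(\operatorname{im}A)^\perp$ so that $\langle\zeta,\psi(y^k)\rangle>0$ for all $k$.

For small $(y,a)\in K\times\operatorname{im}A$, write
$$\Phi(U(y,a))=a+\beta(y,a)\zeta.$$
Then $\beta(0,0)=0$, $\beta'(0,0)=0$, and $\beta(y^k,0)>0$. For small $t\ge0$, let $\eta(t)$ be the least nonnegative number such that $|\beta(0,a)|\le\eta(t)\|a\|$ whenever $\|a\|\le t$. The function $\eta$ is nondecreasing and tends to 0 as $t\to0$. Therefore, for small $\delta>0$, the set
$$W=\{w\in B(0,\delta)\mid\langle\zeta,w\rangle\ge\eta(\|w\|)\|w\|\}$$
is star-like with respect to 0 and satisfies (a).

Fix a large $k$. For all sufficiently small $w=a+s\zeta\in W$, with $a\in\operatorname{im}A$, we have
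$$\beta(0,a)\le s<\beta(y^k,a).$$
By the intermediate value theorem, $\Phi(U(ty^k,a))=w$ for some $t\in[0,1]$. Hence the upper limit of the distance in (b) is at most $\max_{t\in[0,1]}\|\chi(ty^k)-\bar u\|$. Letting $k\to\infty$ proves (b).

Conversely, (a) and (b) provide solutions $u(s)\to\bar u$ of $\Phi(u)=s\zeta$ as $s\to0+$. Let $\hat u(s)$ be a point of $S$ nearest to $u(s)$. If $\bar u$ were noncritical, then (3) and Theorem 1 would give, as in [8, Proposition 1],
$$s=\langle\zeta,\Phi(u(s))-A(u(s)-\hat u(s))\rangle=o(d(u(s)))=o(s),$$
which is impossible. □

The rank assumption cannot be dropped. For $\Phi(u)=(u_1^2+u_2^2,\ u_1^2u_2)$, the solution 0 is critical, but every $w$ in the image satisfies $|w_2|\le w_1^{3/2}$. Theorem 3 still applies to this mapping, because it imposes no restriction on the rank.
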